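# Gap probability of a thick disordered wire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $E$ that an interval of $s$ mean level spacings in the spectrum of a disordered wire is empty. The wire is the isotropic $n$-channel Dirac operator with a white noise potential of orthogonal ($\beta=1$) or unitary ($\beta=2$) symmetry. Its length $T$ is measured in localization lengths, and the limit $n\to\infty$ is taken first. We prove that the limit exists and has an exact Feynman–Kac representation. For $s\gg\max(T,1/T)$ it obeys a stretched exponential law of the kind proposed for the effective plasma model: $-\ln E\sim c\sqrt{\beta/T}\,s^{3/2}$, where $c\approx1.959$ is given by elliptic integrals. Dyson's law holds for $1\ll s\ll 1/T$ and Poisson's law for $s\ll T$.

## Introduction

The probability $E(s)$ that an interval of $s$ mean spacings contains no energy level is a classical measure of level repulsion. For the Gaussian ensembles Dyson's continuum approximation [1] gives $-\ln E\sim\beta\pi^2s^2/16$, which is now a theorem (see [2]). Independent levels give $-\ln E=s$. The first law is associated with disordered metals and the second with insulators. What replaces them at the threshold of localization has been debated since the numerical work of Shklovskii et al. [3].

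Aronov, Kravtsov and Lerner [4] modelled the levels by a gas with pair repulsion $|x-y|^{-\gamma}$, whose number variance grows like $s^\gamma$. They obtained a third law, $-\ln E\propto s^{2-\gamma}$. Chen and Manning [5] examined the mean field treatment of this gas and stressed the care needed in taking the thermodynamic limit. The gas itself now has a rigorous theory; see for instance [6]. That theory does not address the question behind these papers, which is whether the levels of a disordered Hamiltonian obey such a law. At the three-dimensional mobility edge the numerical evidence favours a simple exponential [7].

We answer the question for the standard model of a thick wire [8] whose length is comparable to the localization length. This is the continuum counterpart of random band matrices at the critical bandwidth. Diffusion along the wire is expected to produce a number variance of order $s^{1/2}$ [9], so the plasma argument suggests the exponent $3/2$. The two-level function of the wire was studied by supersymmetry in [10]. Recent work treats the critical crossover of Gaussian band matrices [11] and the integrability of finite-channel operators [12]. For a single channel the gap probability has a Gaussian tail at every length [13], so here too the order of limits matters.

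Matrices are real if $\beta=1$ and complex if $\beta=2$. A standard self-adjoint Brownian motion $B_t$ is one for which ${\rm tr}\,AB_t$ has variance $t\,{\rm tr}A^2$ for every self-adjoint $A$. Take $B_t$ of size $2n$. The wire is
$$H=J\frac{d}{dt}+\dot B_t,\qquad J=\begin{pmatrix}0&-I_n\\ I_n&0\end{pmatrix},\qquad 0\le t\le T,\tag{1}$$
acting on $\psi=(\psi_1,\psi_2)$ with $\psi_1(0)=\psi_1(T)=0$. Precisely, let $d\Theta=J\circ dB\,\Theta$ in the Stratonovich sense, with $\Theta_0=I$, and set $H(\Theta\chi)=J\Theta\chi'$. The smallest Lyapunov exponent is $1/2$ for every $n$, so $T$ is the length in units of the localization length.

The mean level spacing is $\pi/nT$. Put
$$\omega=\pi s/T,\qquad \lambda=\omega/n,\qquad \kappa=\beta\omega/4,\tag{2}$$
and let $E_n(s,T)$ be the probability that $H$ has no eigenvalue in $[0,\lambda]$.

Let $G_t$ be an $n\times n$ matrix of independent real or complex Brownian motions with $\mathbb E|G_{jk}|^2=\beta t/2$. Define, in the Itô sense and with $M_0=I$,
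$$dM=\Big(dG-\frac{\beta n}{4}dt\Big)M,\qquad Q_t=M_t\Big(Q_0+\frac\lambda2\int_0^{t\wedge T}(M_\tau^*M_\tau)^{-1}d\tau\Big)M_t^*.\tag{3}$$
Unless stated otherwise $Q_0=0$. Let $y_j$ be the eigenvalues of $Q$, and put
$$S=\sum_j y_j,\qquad U=\sum_j\frac{y_j^2}{(1+y_j^2)^2}+\frac{\beta(2-\beta)}2\sum_{j<k}\frac{y_jy_k}{(1+y_jy_k)^2}.\tag{4}$$
Note that $0\le U\le S^2$.

**Theorem 1.** *Let $\beta\in\{1,2\}$ and $s,T>0$. The limit $E(s,T)=\lim_{n\to\infty}E_n(s,T)$ exists, and*
$$E(s,T)=\lim_{n\to\infty}\mathbb E\exp\Big(-\kappa\int_0^TS\,dt-\int_0^\infty U\,dt\Big).\tag{5}$$

Let $k\approx0.9089$ be the modulus at which the complete elliptic integrals satisfy $\mathbf K=2\mathbf E$, and let $k'=\sqrt{1-k^2}$.

**Theorem 2.** *Let $\beta\in\{1,2\}$. As $sT\to\infty$ and $s/T\to\infty$, and in particular as $s\to\infty$ at any fixed $T$,*
$$-\ln E(s,T)\sim c\,\sqrt{\frac\beta T}\;s^{3/2},\qquad c=\frac{\sqrt\pi\,\mathbf K}{9(kk')^{3/2}}\approx1.959 .\tag{6}$$
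*In the two other regimes,*
$$-\ln E(s,T)\sim\beta\pi^2s^2/16\qquad(s\to\infty,\ sT\to0),\tag{7}$$
$$-\ln E(s,T)\sim s\qquad(s/T\to0).\tag{8}$$
*For all $s,T>0$, with absolute constants,*
$$-\ln E(s,T)\asymp s+\min\big(s^2,\;s^{3/2}T^{-1/2}\big).\tag{9}$$

Thus the tail of a thick wire of any finite length follows the plasma law with $\gamma=1/2$. We know of no earlier derivation of Eq. (6), rigorous or otherwise.

Several ingredients are borrowed. Estimating a gap probability by a change of measure in a Riccati diffusion is the method of Valkó and Virág [2], who treat a scalar diffusion. The process $Q$ is, up to scale, the Wigner–Smith time delay matrix of the wire [14,15]; see also [16]. For $\beta=2$ its limit as $n\to\infty$ was constructed by another method in [17]. Our variational problem is of Donsker–Varadhan type, and its solution was suggested by Voiculescu's cubic formula for free Fisher information [18].

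## Gap formation probability of a thick wire

In this section we prove Theorem 1. We write $\lambda_t=\lambda1_{t\le T}$ and $\omega_t=\omega 1_{t\le T}$, and put $\nu=1+\beta(n-1)/2$.

*The boundary condition.* Let $\mathcal K$ be the group of unitary matrices (orthogonal if $\beta=1$) commuting with $J$. It is isomorphic to $U(n)$ for $\beta=1$ and to $U(n)\times U(n)$ for $\beta=2$. It acts transitively on the Lagrangian subspaces $\Lambda$, which label the self-adjoint boundary conditions $\psi(T)\in\Lambda$.

Split $B=B^++B^-$ into the independent parts that commute and anticommute with $J$. The solution of $dK=J\circ dB^+K$, $K_0=I$, is a Brownian motion on $\mathcal K$. Conjugating $H$ by $K$ replaces $B$ by a copy of $B^-$ independent of $K$, and replaces $\Lambda$ by $K_T^{-1}\Lambda$.

A Brownian motion on $SU(n)$ whose increments have entries of variance of order $dt/n$ is within $o(1)$ of Haar measure, in total variation, after a time $C\ln n$ [19]. In that normalization $K$ runs for a time of order $nT$. The phase of each determinant is independent of the $SU(n)$ part and has variance of order $nT$. Hence $K_T$ is within $o(1)$ of Haar measure. At the price of an error $o(1)$ in $E_n$, we may therefore take $\Lambda$ uniformly distributed and independent of $B$. We do so from now on.

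*The Riccati equation.* Extend $B$ to all $t\ge0$. Define a moving frame $O_t\in\mathcal K$, with $O_0=I$, by
$$d\tilde B=O^{-1}\circ dB\,O,\qquad dO=OJ\circ{\rm diag}(d\tilde B_{22},d\tilde B_{22}).$$
The martingale part of $\tilde B$ is a standard Brownian motion. Since $(d\tilde B_{22})^2=\nu I\,dt$, the only Itô correction is a drift $\frac\nu2I\,dt$ in the off-diagonal blocks.

Let $\Psi$ be the $2n\times n$ solution at energy $\lambda_t$ with $\Psi(0)=(0,I)$, and write $O^{-1}\Psi=(\Psi_1,\Psi_2)$. Then
$$d\Psi_1=\lambda_t\Psi_2dt-d\tilde B_{12}^*\circ\Psi_1,\qquad d\Psi_2=-\lambda_t\Psi_1dt+d(\tilde B_{11}-\tilde B_{22})\circ\Psi_1+d\tilde B_{12}\circ\Psi_2 .$$
In particular $\Psi_1\equiv0$ at zero energy. Let $\zeta$ be the first positive time at which $\Psi_1$ is singular. Before $\zeta$ the self-adjoint matrix $Z=-\Psi_2\Psi_1^{-1}$ satisfies the Itô equation
$$dZ=\Big[\lambda_t(1+Z^2)+\Big(\nu+1-\frac\beta2\Big)Z+\frac\beta2{\rm tr}Z\Big]dt+\sqrt2\,dB'+dG'Z+Z\,dG'^*.$$
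Here $B'$ is a standard self-adjoint Brownian motion and $G'$ is an independent copy of $G$.

In an eigenbasis of $Z$ we have $|dZ_{jk}|^2=\frac\beta2(2+x_j^2+x_k^2)dt$ for $j\ne k$. Second order perturbation theory then gives, for the eigenvalues $x_j$,
$$dx_j=\sqrt{2(1+x_j^2)}\,dw_j+\Big[\lambda_t(1+x_j^2)+2x_j+\beta\sum_{k\ne j}\frac{1+x_j^2}{x_j-x_k}\Big]dt,\tag{10}$$
with independent standard Brownian motions $w_j$.

*Oscillation theory.* At energy $\lambda'>0$, the matrix $\chi=\Theta^{-1}\Psi$ solves $J\chi'=\lambda'\Theta^*\Theta\chi$, whose coefficient is continuous and positive definite. Its upper block is singular exactly when $\Psi_1$ is. For such systems the Prüfer eigenphases increase strictly in both $t$ and $\lambda'$ [20, Ch. 10]. Therefore $\zeta>T$ if and only if $\Psi_1(T)$ is invertible at every energy in $(0,\lambda]$.

The Wronskian identity gives
$$\partial_{\lambda'}Z_T=(\Psi_1^*)^{-1}\Big(\int_0^T\Psi^*\Psi\,dt\Big)\Psi_1^{-1}>0 .$$
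So $Z_T$ increases from $-\infty$ as the energy increases from $0$, and its top eigenvalue tends to $+\infty$ at the first energy where $\Psi_1(T)$ is singular.

Almost surely $O_T^{-1}\Lambda=\{\psi_2=-\Xi\psi_1\}$ for a self-adjoint matrix $\Xi$ independent of $B$. Levels occur where $\det(\Xi-Z_T)=0$. Hence $[0,\lambda]$ is empty exactly when $\zeta>T$ and $Z_T<\Xi$.

We may postpone this test to any time $t_1>T$. Take $\Lambda=\Theta_T\Theta_{t_1}^{-1}\Lambda'$, with $\Lambda'$ uniform and independent of $B$. This $\Lambda$ is uniform and independent of $B|_{[0,T]}$, because the law of $B$ is invariant under conjugation by $\mathcal K$. After time $T$ the flow of $Z$ has the form $Z\mapsto AZA^*+A'$, which preserves order. Thus
$$E_n=\mathbb E[p(Z_{t_1});\zeta>T],\qquad p(Z)=\mathbb P(\Xi>Z).$$

By Eq. (10), after time $T$ the sum $\sum\arctan x_j$ is a bounded martingale with bracket $2\int\sum(1+x_j^2)^{-1}dt$. So $\min_j|x_j|\to\infty$ in probability along some sequence $t_1\to\infty$. The function $p$ tends to $1$ as $\max x_j\to-\infty$ and to $0$ as $\max x_j\to+\infty$. For every bounded $f$ with the same two limits it follows that, along this sequence,
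$$E_n=\lim\mathbb E[f(x(t_1));\zeta>T].\tag{12}$$

As a first use, take $f=\prod_j\pi^{-1}{\rm arccot}\,x_j$, with ${\rm arccot}$ valued in $(0,\pi)$. The function $v=1/{\rm arccot}$ is increasing and at least $1/\pi$. By Eq. (10) the drift of $f$ is
$$-f\Big[\lambda_t\sum_j v(x_j)+\beta\sum_{j<k}\frac{v(x_j)-v(x_k)}{x_j-x_k}\Big]\le-\frac{\omega_t}{\pi}f .$$
Therefore
$$E_n\le e^{-s}.\tag{13}$$

*Change of measure.* By Eq. (3),
$$dQ=dG\,Q+Q\,dG^*+\tfrac12(\lambda_t+\beta\,{\rm tr}Q-\beta nQ)dt,$$
and so
$$dy_j=\sqrt2\,y_jdw_j+\Big[\frac{\lambda_t}2+\beta\sum_{k\neq j}\frac{y_jy_k}{y_j-y_k}\Big]dt.\tag{14}$$
Put $x_j=\sinh q_j$ in Eq. (10) and $y_j=e^{q_j}$ in Eq. (14). Both equations take the form
$$dq=\sqrt2\,dw+\nabla\ln W_a\,dt,\qquad W_a=\prod_{j<k}|x_j-x_k|^\beta\prod_j\sqrt{a+x_j^2}\;e^{\lambda_tx_j}.$$
For Eq. (10), $a=1$ and $x=\sinh q$. For Eq. (14), $a=0$ and $x=-e^{-q}/2$. Locally these drifts differ by bounded terms from that of Dyson's Brownian motion, so distinct coordinates never collide. In the common variables $y=e^q$,
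$$\frac12\ln\frac{W_1}{W_0}=V+\frac{\lambda_tS}4,\qquad V=\frac\beta2\sum_{j<k}\ln(1+y_jy_k)+\frac12\sum_j\ln(1+y_j^2).$$

Direct differentiation in $q$ gives
$$\frac{\Delta\sqrt{W_a}}{\sqrt{W_a}}={\rm const}-\frac{\beta(2-\beta)}2\sum_{j<k}\frac{a+x_jx_k}{(x_j-x_k)^2}+\sum_j\Big[\frac{a}{4(a+x_j^2)}+\lambda_t\nu x_j+\frac{\lambda_t^2}4(a+x_j^2)\Big].$$
The three-body terms are second divided differences of $a+x^2$ and go into the constant, which does not depend on $a$. The pair fraction equals $y_jy_k/(y_j-y_k)^2$ for $a=0$. For $a=1$ it equals this minus $y_jy_k/(1+y_jy_k)^2$. Hence
$$\frac{\Delta\sqrt{W_1}}{\sqrt{W_1}}-\frac{\Delta\sqrt{W_0}}{\sqrt{W_0}}=U+\frac{\lambda_t\nu}2S+\frac{\lambda_t^2}{16}\sum_j(y_j^2+2).\tag{15}$$

Start both diffusions at a time $\delta>0$ from the same point $y$ with distinct coordinates. Apply Girsanov's formula on $[\delta,T]$ and on $[T,t_1]$, first up to the exit from a compact set and then by exhaustion. Eq. (15) gives
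$$\mathbb E_y[e^{-V(t_1)};\zeta>T]=e^{-V(y)}\,\mathbb E_y\Big[\mathcal M\exp\Big(-\frac{\lambda\nu}2\int_\delta^TS\,dt-\int_\delta^{t_1}U\,dt\Big)\Big].$$
The left side refers to Eq. (10) and the right side to Eq. (14), and
$$\mathcal M=\exp\Big(\frac\lambda4(S_T-S_\delta)-\frac{\lambda^2}{16}\int_\delta^T\sum_j(y_j^2+2)dt\Big).$$
This $\mathcal M$ is a stochastic exponential, so $\mathbb E\mathcal M\le1$. Replacing it by $1$ therefore costs at most $\mathbb E|\mathcal M-1|\le2\mathbb E(1-\mathcal M)_+$.

The equation for $Z$ is elliptic, so $Z_\delta$ almost surely has simple spectrum. Also $Z_\delta\to-\infty$, that is $y\to0$, as $\delta\to0$. After the replacement all integrands are bounded, and by Eq. (3) they are continuous in the initial data. We let $\delta\to0$ and then use Eq. (12) with $f=e^{-V}$:
$$\Big|E_n-\mathbb E\exp\Big(-\frac{\lambda\nu}2\int_0^TS\,dt-\int_0^\infty U\,dt\Big)\Big|\le2\,\mathbb E(1-\mathcal M)_+ .$$

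Now $S_t-\frac\omega2(t\wedge T)$ is a martingale, so $\sup_tS_t$ is tight uniformly in $n$. Since
$$\ln\mathcal M\ge-\frac{\lambda^2T}{16}\big(\sup_t S_t^2+2n\big),\qquad \lambda=\frac\omega n,$$
the error tends to $0$. Moreover $\lambda\nu/2\to\kappa$. Thus $E_n$ differs by $o(1)$ from the expectation in Eq. (5). It remains to show that this expectation converges, for which we need an estimate that will also be used later.

*Trial functions.* Let $\mathcal L$ be the generator of Eq. (14), and let $\Gamma(\Phi)=\sum y_j^2(\partial_j\Phi)^2$. Write $v[y,y']=(v(y)-v(y'))/(y-y')$, with $v[y,y]=v'(y)$. If $\phi'=v$, then
$$\mathcal L\sum_j\phi(y_j)=\frac{\lambda_t}2\sum_jv(y_j)+\frac\beta2\sum_{j,k}y_jy_k\,v[y_j,y_k]+\Big(1-\frac\beta2\Big)\sum_jy_j^2v'(y_j).\tag{16}$$
All trial functions below are smooth functions of the matrix $Q$, so Itô's formula applies to them even at $Q=0$. Define
$$\mathcal R[\Phi]=\partial_t\Phi+\mathcal L\Phi-\Gamma(\Phi).$$
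This operation is subadditive on functions that increase in each $y_j$.

Suppose that $\Phi\ge0$, $\mathcal U\ge0$ and $\mathcal R[\Phi]+\mathcal U\le e(t)$, with $e$ deterministic and integrable. Then $\exp(-\Phi-\int\mathcal U+\int e)$ is a bounded submartingale, even if $\Phi$ jumps down at time $T$. Hence
$$\mathbb E\exp\Big(-\int_0^\infty\mathcal U\,dt\Big)\ge\exp\Big(-\Phi(Q_0)-\int_0^\infty e\,dt\Big).\tag{17}$$

For $0<\varepsilon\le1/2$ put
$$\Phi_\varepsilon=S+\varepsilon S^2+2\varepsilon^{-2}\sum_j\ln(1+\varepsilon y_j).$$
We have $\mathcal R[S+\varepsilon S^2]\le\omega_t(\frac12+\varepsilon S)-4\varepsilon S\sum y_j^2$. By Eq. (16) the logarithmic term contributes at most $\omega_t/\varepsilon-S_1^2$, where $S_1=\sum y_j/(1+\varepsilon y_j)$. Since $S^2-S_1^2\le2\varepsilon S\sum y_j^2$, we obtain
$$\mathcal R[\Phi_\varepsilon]+S^2\le\omega_t(\varepsilon S+2/\varepsilon).\tag{18}$$

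We shall also use $D=\sum\ln(1+y_j)$ and $m=\sum y_j/(1+y_j)$. They satisfy $\Gamma(D)\le m\le D\le S$ and
$$\mathcal LD=\frac{\omega_t}2-\frac{\lambda_t}2m-\frac\beta2m^2-\Big(1-\frac\beta2\Big)\Gamma(D).\tag{19}$$

*The thermodynamic limit.* Eq. (19) gives $\mathbb E\int_0^\infty m^2dt\le\omega T$. For $t_1>2T$ there is therefore a time in $[t_1/2,t_1]$ at which $\mathbb Em^2\le2\omega T/t_1$. At that time $S$ is small in probability, because $S\le m/(1-m)$ when $m<1$. Apply Eqs. (17) and (18) from that time on, with $\mathcal U=S^2$. They show that $\int_{t_1}^\infty U\,dt\to0$ in probability as $t_1\to\infty$, uniformly in $n$. So it suffices to treat bounded time intervals.

The matrix $P=M^*M$ is a martingale with $d\langle{\rm tr}XP\rangle=2\,{\rm tr}(XPXP)dt$ for self-adjoint $X$, and this determines its law. Its top left corners solve the same martingale problem. We can therefore realize all $n$ at once as corners of one infinite matrix process, whose law is invariant under permutations of the indices.

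The eigenvalues of $Q_t$ depend only on the path of $P$. We may thus replace $M_t$ in Eq. (3) by the upper triangular Cholesky factor $A_t$, defined by $P_t=A_t^*A_t$, which is consistent in $n$. Then
$$Q_t=\frac\omega2\int_0^{t\wedge T}\frac1n\sum_{j\le n}a_ja_j^*\,d\tau,$$
where $a_j\in\ell^2$ is the $j$th column of $A_tA_\tau^{-1}$. The martingale problem is invariant under congruence, so $A_tA_\tau^{-1}$ has the law of $A_{t-\tau}$. In particular $\mathbb E|a_j|^2=1$.

Fix $l$. The projections of the $a_j$, $j>l$, on the first $l$ coordinates form an exchangeable sequence. So the $l\times l$ corner of $n^{-1}\sum a_ja_j^*$ converges in $L^1$.

The mean square of the remaining part of $a_j$ is the same for all $j>l$, and can be computed at $j=l+1$. It is the mean of the ratio of the principal minors of $P_{t-\tau}$ of sizes $l+1$ and $l$. By Itô's formula the logarithm of this ratio is a Brownian motion with variance $2$ and drift $-(1+\beta l)$ per unit time. The mean is therefore $e^{-\beta l(t-\tau)}$, which tends to $0$ as $l\to\infty$.

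It follows that $Q_t$ is a Cauchy sequence in $n$ for the norm $\mathbb E\|\cdot\|_1$, where $\|\cdot\|_1$ is the trace norm, and it is bounded by $\omega T/2$ in that norm. Lidskii's inequality gives
$$|U(Q)-U(Q')|\le C(S+S')\|Q-Q'\|_1 .$$
Since $\sup_t S_t$ is tight, $\int_0^TS\,dt$ and $\int_0^{t_1}U\,dt$ converge in probability. This proves Theorem 1.

## The mean field problem

Define $N$ and a measure $\sigma$ by
$$\omega=\beta N^2,\qquad\sigma=\frac1N\sum_jy_j\delta_{y_j}.$$
For $\Phi^v=\frac{\beta N}2\sum_j\int_0^{y_j}v$ and $t\le T$, Eq. (16) becomes
$$\mathcal R[\Phi^v]+\kappa S=\frac{\beta^2N^3}4\Big\{F[\sigma,v]+\frac1n\sum_j\big(v(y_j)-v(0)\big)+\frac{2-\beta}{\beta N}\int yv'\,d\sigma\Big\}.\tag{20}$$
Here, with $|\sigma|$ denoting the total mass,
$$F[\sigma,v]=|\sigma|+v(0)+\iint v[y,y']\,d\sigma(y)d\sigma(y')-\int yv^2d\sigma .$$

Let $b=k/k'$ and $2\ell=b-1/b$. Let $r$ be the principal square root of
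$$r(z)^2=\frac{(z-b)(z+1/b)}z=z-\frac1z-2\ell .$$
Its cuts are $(-\infty,-1/b]$ and $[0,b]$, and $r(-1/z)=r(z)$. Put
$$d\sigma_*=\frac{|r(y)|}\pi1_{(0,b)}dy,\qquad v_*(z)=\int\frac{d\sigma_*(y)}{1+yz},\qquad c_0=\frac43|\sigma_*| .$$
Let $\mathcal V$ be the space of real rational functions that vanish at infinity and have no pole in $[0,\infty)$.

**Proposition.** *We have $|\sigma_*|=\mathbf K/\big(3\pi(kk')^{3/2}\big)$. Every finite positive measure $\sigma$ on $[0,\infty)$ satisfies*
$$F[\sigma,v_*]\le c_0\le\sup_{v\in\mathcal V}F[\sigma,v].\tag{21}$$

*Proof.* Write $\mathcal C[\sigma](z)=\int d\sigma(y)/(z-y)$ and $g_*=\mathcal C[\sigma_*]$. The function $g_*(z)+g_*(-1/z)+r(z)$ has no jump across either cut, and its remaining singularities are weaker than poles. It is therefore constant. Letting $z\uparrow0$ identifies the constant as
$$\frac1\pi\int_0^\infty\big(y^{-1/2}-|r|1_{y<b}\big)\frac{dy}y .$$

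Substitute $y=b\cos^2\theta$. Then $|r|=\tan\theta\,\Delta_\theta/\sqrt{kk'}$, where $\Delta_\theta=\sqrt{1-k^2\sin^2\theta}$. The identity
$$(\tan\theta\,\Delta_\theta)'=\tan^2\theta\,\Delta_\theta+2\Delta_\theta-1/\Delta_\theta$$
shows that the constant is $2(2\mathbf E-\mathbf K)/(\pi\sqrt{kk'})$, which is $0$. The same substitution gives
$$|\sigma_*|=\frac{2b}{\pi\sqrt{kk'}}\cdot\frac{k'^2\mathbf K+(2k^2-1)\mathbf E}{3k^2}=\frac{\mathbf K}{3\pi(kk')^{3/2}} .$$

Since $g_*(-1/z)=-zv_*(z)$, we have shown that $g_*=zv_*-r$. Squaring $zv_*-g_*=r$ and dividing by $z$ gives
$$zv_*^2-2\int v_*[z,y]\,d\sigma_*(y)-1=2\mathcal C[v_*\sigma_*]-\frac{g_*^2}z-\frac1{z^2}-\frac{2\ell}z .$$
The left side is analytic off $(-\infty,-1/b]$. The right side is analytic off $[0,b]$ and vanishes at infinity. By Liouville's theorem both vanish. With $h_*=yv_*$ we obtain
$$zv_*^2=1+2\int v_*[z,y]\,d\sigma_*(y),\qquad g_*^2+\frac1z=2\mathcal C[h_*\sigma_*].\tag{22}$$
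The additive constant in the second identity is fixed by letting $z\to\infty$.

The kernel
$$-v_*[y,y']=\int\frac{ x\,d\sigma_*(x)}{(1+xy)(1+xy')}$$
defines a positive semidefinite form $\langle\cdot,\cdot\rangle$ on measures. Put $I_*=\langle\sigma_*,\sigma_*\rangle=\int yv_*^2d\sigma_*$. Integrating the first identity of Eq. (22) against $\sigma_*$ gives $3I_*=|\sigma_*|$, so $c_0=|\sigma_*|+I_*$. The same identity gives
$$F[\sigma,v_*]=|\sigma_*|+2\langle\sigma,\sigma_*\rangle-\langle\sigma,\sigma\rangle=c_0-\langle\sigma-\sigma_*,\sigma-\sigma_*\rangle .$$
This proves the first inequality in Eq. (21).

For the second we may assume that the supremum is finite. The part of $F$ linear in $v$ is then a bounded functional for the norm of $L^2(y\,d\sigma)$. By the Riesz representation theorem it equals $2\int vh\,d\sigma$ for a real function $h$ with $h(0)=0$ and
$$I:=\int_{y>0}\frac{h^2}y\,d\sigma\le\sup_v F[\sigma,v]-|\sigma| .$$
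We must show that $|\sigma|+I\ge|\sigma_*|+I_*$. Take for $v$ the real and imaginary parts of $1/(z-y)$. With $g=\mathcal C[\sigma]$ this gives
$$g^2+\frac1z=2\mathcal C[h\sigma].\tag{23}$$

Define
$$\mathcal A=\tfrac13g^3-r^2g-\mathcal C[h^2\sigma],$$
and define $\mathcal A_*$ in the same way from $\sigma_*$ and $h_*$. The difference $\mathcal B=\mathcal A-\mathcal A_*$ is analytic off $[0,\infty)$ and real on the negative axis. We find its limits at the two ends of that axis, and then show that it increases between them.

Let ${\rm Re}\,z\le0$, so that $|z-y|\ge(y+|z|)/\sqrt2$. As $z\to\infty$, dominated convergence gives $\mathcal A\to-|\sigma|$.

For the limit at $0$, Eq. (23) and the Cauchy–Schwarz inequality give $g(-x)^2\le1/x+2\sqrt{I|g(-x)|}$ for $x>0$. Hence $g=O(|z|^{-1/2})$. Now apply Cauchy–Schwarz separately on $y<\delta$ and $y\ge\delta$, with $\delta$ arbitrarily small. This yields $\mathcal C[h\sigma]=o(|z|^{-1/4})$, and so $g^2-r^2=o(|z|^{-1/4})$. Near $0$ we have ${\rm Re}\,g\le0$ and ${\rm Re}\,r\ge\frac12|z|^{-1/2}$, so $g+r=o(|z|^{1/4})$. Consequently
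$$\mathcal A-\tfrac23r^3=\tfrac13(g+r)^2(g-2r)-\mathcal C[h^2\sigma]\longrightarrow I\qquad(z\to0).$$
The same arguments apply to $\mathcal A_*$. Thus $\mathcal B$ is bounded in ${\rm Re}\,z\le0$, and
$$\mathcal B(-\infty)=|\sigma_*|-|\sigma|,\qquad\mathcal B(0^-)=I-I_* .\tag{24}$$

Next let ${\rm Im}\,z>0$. Write $g=\xi-i\eta$ with $\eta>0$, and put $\alpha={\rm Im}\,z/|z|^2$. The imaginary part of Eq. (23) says that $h$ has integral $\xi\eta+\alpha/2$ against the measure ${\rm Im}\,z\,|z-y|^{-2}d\sigma$, whose mass is $\eta$. By Cauchy–Schwarz,
$$-{\rm Im}\,\mathcal C[h^2\sigma]\ge(\xi\eta+\alpha/2)^2/\eta\ge\xi^2\eta+\xi\alpha .$$
Since ${\rm Im}\,r^2={\rm Im}\,z+\alpha$, the terms $\xi^2\eta$ and $\xi\alpha$ cancel in ${\rm Im}\,\mathcal A$. What is left is
$${\rm Im}\,\mathcal A\ge\frac{\eta^3}3+\eta\,{\rm Re}\,r^2-\xi\,{\rm Im}\,z\ge-\frac23(-{\rm Re}\,r^2)_+^{3/2}-\xi\,{\rm Im}\,z .$$
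The last term is bounded by $|\sigma|$. It tends to $0$ at the real axis, because Eq. (23) gives $|g|^2\le C/{\rm Im}\,z$ on bounded sets.

On the other hand $g_*=h_*-i|r|$ on $(0,b)$. So ${\rm Im}\,\mathcal A_*$ has the continuous boundary values $-\frac23(-r^2)_+^{3/2}$ on $(0,\infty)$. Also $\mathcal A_*=O(1+|z|^{-3/2})$.

It follows that ${\rm Im}\,\mathcal B$ has nonnegative lower limit at every real $x\ne0$, and that ${\rm Im}\,\mathcal B\ge-C(1+|z|^{-3/2})$ in the first quadrant. Since $3/2<2$, the Phragmén–Lindelöf principle for a quadrant shows that ${\rm Im}\,\mathcal B$ is bounded below there. It is then bounded below in the upper half plane, and hence nonnegative by the maximum principle. So $\mathcal B$ is nondecreasing on the negative axis, and Eq. (24) completes the proof. ∎

## Asymptotics of the gap probability

We now prove Theorem 2. By the Proposition, the right side of Eq. (6) equals $T\beta^2N^3c_0/4$. The regime of Eq. (6) is $N\to\infty$, $NT\to\infty$.

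*Lower bounds for $E$.* We use Eq. (17) with $\mathcal U=\kappa S1_{t\le T}+U$ and three trial functions.

First let $\rho^2=1+4\varepsilon/\beta$, so that $\rho^2\kappa=\kappa+\varepsilon\omega$. The matrix $\rho Q$ is the process (3) with $\omega$ replaced by $\rho\omega$. Let $\Phi$ be the function $\Phi^{v_*}$ formed for that process. Since $v_*$ is positive and decreasing, $\Phi$ is increasing and both correction terms in Eq. (20) are nonpositive. By Eq. (21),
$$\mathcal R[\Phi]+(\kappa+\varepsilon\omega)S\le\rho^{3/2}\beta^2N^3c_0/4\qquad(t\le T).$$
We take the trial function $\Phi1_{t\le T}+\Phi_\varepsilon$ and use Eq. (18).

Second, we take $(\kappa+\varepsilon\omega)(T-t)_+S+\Phi_\varepsilon$. These two choices give, for all $s,T>0$ and $0<\varepsilon\le1/2$,
$$-\ln E\le(1+4\varepsilon)\min\Big(c\sqrt{\frac\beta T}s^{3/2},\ \frac{\beta\pi^2s^2}{16}\Big)+\frac{2\pi s}\varepsilon.\tag{25}$$
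This proves the upper bounds on $-\ln E$ in Eqs. (6), (7) and (9).

Third, let $f(y)=\frac2\pi\sqrt{1+y^2}\,{\rm arccot}\,y$. It solves $f''=f/(1+y^2)^2$ and decreases from $1$ to $2/\pi$. So $v=-f'/f$ satisfies
$$0\le v\le1,\qquad v(0)=2/\pi,\qquad v'-v^2=-(1+y^2)^{-2}.$$
Put $e_2=\sum_{j<k}y_jy_k$. Eq. (16) gives
$$\mathcal R\Big[-\sum_j\ln f(y_j)\Big]+U\le\omega_t\Big(\frac1\pi+\frac S2\Big)+2e_2,\qquad\mathcal Le_2\le\frac{\omega_tS}2-\beta e_2 .$$
For $\Phi=-\sum\ln f(y_j)+3e_2+\delta S$ with $0<\delta\le1/2$, it follows that
$$\mathcal R[\Phi]+\mathcal U\le\omega_t\Big(\frac1\pi+\frac\delta2+\frac52S\Big)-\delta^2S^2\le\omega_t\Big(\frac1\pi+\frac\delta2+\frac{2\omega}{\delta^2}\Big).$$
For small $\omega$ the choice $\delta=\omega^{1/3}$ gives $-\ln E\le s(1+C\omega^{1/3})$. Together with Eq. (13) this proves Eq. (8).

*The ground state energy.* For the upper bounds on $E$ we drop $U$ from Eq. (5) and study
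$$u(t,Q_0)=\mathbb E\exp\Big(-\kappa\int_0^tS\,d\tau\Big),\qquad t\le T.$$
On $[0,T]$ the diffusion (14) is reversible for the probability measure $\mu\propto W_0\,dq$. The Feynman–Kac formula gives
$$\int u(t,\cdot)\,d\mu\le e^{-\mathcal Et},\qquad\mathcal E=\inf\int\big(\Gamma(f)+\kappa Sf^2\big)d\mu .\tag{26}$$
The infimum is over smooth $f$ with $\int f^2d\mu=1$ and compact support in $\{y_1>\dots>y_n>0\}$. Expanding $\int|\nabla_q f+f\nabla_q\Phi|^2d\mu\ge0$ shows that, for every smooth $\Phi$ independent of time,
$$\int\Gamma(f)d\mu\ge\int\mathcal R[\Phi]f^2d\mu .\tag{27}$$

Fix $\delta>0$. For $v\in\mathcal V$ the functions $v[y,y']$ and $yv^2$ extend continuously by zero to infinity. So $F[\cdot,v]$ is weakly continuous on measures on $[0,\infty]$, and mass at infinity only increases it. The measures of mass at most $c_0$ form a compact set. By Eq. (21) there are therefore $v_0=0,v_1,\dots,v_p\in\mathcal V$ such that
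$$\max_iF[\sigma,v_i]>c_0-\delta\quad\text{for every }\sigma.$$

Let $\theta_i$ be a smooth function of $F[\sigma,v_i]$, equal to $0$ below $c_0-2\delta$ and to $1$ above $c_0-\delta$. For $i\ge1$ multiply it by a smooth cutoff in $|\sigma|$, equal to $1$ up to $c_0$ and to $0$ beyond $c_0+1$. Then $\sum\theta_i^2\ge1$, and we put $\chi_i=\theta_i/(\sum_l\theta_l^2)^{1/2}$.

The $\chi_i$ are constant where $|\sigma|>c_0+1$. Elsewhere $|\partial\chi_i/\partial y_j|\le C_\delta/N$, so $\Gamma(\chi_i)\le C_\delta$. We use the localization formula
$$\Gamma(f)=\sum_i\Gamma(\chi_if)-f^2\sum_i\Gamma(\chi_i),$$
and apply Eqs. (27) and (20) to $\chi_if$ with $\Phi=\Phi^{v_i}$. The result is
$$\mathcal E\ge\frac{\beta^2N^3}4\Big(c_0-2\delta-\frac{C_\delta N}n-\frac{C_\delta}N\Big)-C_\delta .\tag{28}$$

*The initial condition.* Eq. (26) concerns an average over initial data, whereas Eq. (5) starts from the single point $Q_0=0$. We need a comparison between the two that is uniform in $n$.

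In the variables $X_j=1/y_j$ the measure $\mu$ has density proportional to
$$\prod_{j<k}|X_j-X_k|^\beta\, e^{-\lambda\sum X_j/2},\qquad X_j>0.$$
This is a semi-infinite gas in a linear potential, and as in [5] a translation computes its gap probability. We find $\mu(\min X_j>1)=e^{-\omega/2}$. Conditionally on this event the variables $X_j-1$ again have law $\mu$, so $S$ has the law that $m$ has under $\mu$. Stationarity and Eq. (19) give $\int m^2d\mu\le N^2$. Therefore
$$\mu(S\le2N)\ge\tfrac34e^{-\omega/2}.\tag{29}$$

By Eq. (3),
$$u(t,Q_0)=\mathbb E\exp\Big(-Y_t-\kappa\,{\rm tr}\,Q_0\int_0^tP_\tau d\tau\Big),\qquad Y_t=\frac{\kappa\lambda}2\iint_{0<\tau'<\tau<t}\|M_\tau M_{\tau'}^{-1}\|_{\rm HS}^2\,d\tau'd\tau .$$
Let $L(t)=-\ln u(t,0)$. Under the probability measure with density $e^{L(t)-Y_t}$, the mean of $\int_0^tP_\tau d\tau$ is a scalar matrix $p_tI$, by conjugation invariance. The increments of $M$ are stationary, so we may differentiate $L$ by moving the lower endpoint in $Y_t$. This gives $L'(t)=\kappa\omega p_t/2$. Jensen's inequality now yields
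$$u(t,Q_0)\ge\exp\Big(-L(t)-\frac{2L'(t)}\omega{\rm tr}\,Q_0\Big).$$

Combining this with Eqs. (26) and (29), we find
$$L(t)+\frac4{\beta N}L'(t)\ge\mathcal Et-\frac\omega2-1,\qquad L(0)=0.$$
Integration gives
$$L(T)\ge\mathcal E\Big(T-\frac4{\beta N}\Big)-\frac{\beta N^2}2-1 .$$
Insert Eq. (28) and let $n\to\infty$. When $N\to\infty$ and $NT\to\infty$ we obtain
$$-\ln E\ge\frac{T\beta^2N^3}4\big(c_0-2\delta-o(1)\big).$$
Since $\delta$ is arbitrary, Eq. (6) is proved.

*Short wires.* Let $s\to\infty$ and $sT\to0$, and take $n$ so large that $\lambda\le1$. Fix $0<\delta<1$, and put
$$\theta=2s/\delta,\qquad f=\exp\big[\theta\big((1-\delta)\omega t/2-D\big)\big].$$
Eq. (19) gives, for $t\le T$,
$$(\partial_t+\mathcal L)f\le\theta f\,\big[-\delta\omega/2+D^2+(1+\theta)D\big].$$
If $D\le\pi s$ the bracket is negative, because $\omega/s^2\to\infty$. If $D>\pi s$ then $f\le e^{-\theta D/2}$, and the right side is at most $1$. So $f+T-t$ is a nonnegative supermartingale.

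Outside an event of probability at most $(1+T)e^{-2s^2}$ we therefore have $S\ge D\ge(1-\delta)\omega t/2-\delta s$ throughout $[0,T]$. This implies
$$\kappa\int_0^TS\,dt\ge(1-C\delta)\beta\pi^2s^2/16 .$$
Since $\beta\pi^2/16<2$, Eq. (7) follows.

*The uniform lower bound in Eq. (9).* Choose $A$ so large that Eq. (6) holds within a factor $2$ for $sT\ge A$ and $s\ge AT$, and Eq. (7) holds within a factor $2$ for $s\ge A$ and $sT\le1/A$. If $s\le A^3$ or $s\le AT$, Eq. (13) suffices. Otherwise we use Eq. (6) when $sT\ge A$. When $sT<A$ we use $E(s,T)\le E(s/A^2,T)$ and Eq. (7). This completes the proof of Theorem 2.

The level spacings have the same tail. With the uniform boundary condition, conjugation by $e^{-\lambda'Jt}$ shows that the spectrum is stationary. Hence $E$ is convex in $s$, and the right derivative $-\partial_sE$ is the probability that a spacing exceeds $s$. It lies between $(E(s,T)-E(2s,T))/s$ and $E(s-1,T)$, so it also obeys Eq. (6) at fixed $T$.

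These results concern the operator (1) with $n\to\infty$ taken first. We have not treated symplectic symmetry, lattice band matrices, or the three-dimensional mobility edge.

## References

[1] F. J. Dyson, J. Math. Phys. **3** (1962) 157.

[2] B. Valkó and B. Virág, *Large gaps between random eigenvalues*, Ann. Probab. **38** (2010) 1263.

[3] B. I. Shklovskii, B. Shapiro, B. R. Sears, P. Lambrianides and H. B. Shore, Phys. Rev. B **47** (1993) 11487.

[4] A. G. Aronov, V. E. Kravtsov and I. V. Lerner, JETP Lett. **59** (1994) 39; V. E. Kravtsov and I. V. Lerner, J. Phys. A **28** (1995) 3623.

[5] Y. Chen and S. M. Manning, *Gap probability of a one-dimensional gas model*, Int. J. Mod. Phys. B (1996).

[6] J. Boursier, *Decay of correlations and thermodynamic limit for the circular Riesz gas*, arXiv:2209.00396.

[7] I. Kh. Zharekeshev and B. Kramer, Phys. Rev. Lett. **79** (1997) 717.

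[8] C. W. J. Beenakker, Rev. Mod. Phys. **69** (1997) 731.

[9] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64** (1986) 127.

[10] A. Altland and D. Fuchs, Phys. Rev. Lett. **74** (1995) 4269.

[11] P. Ghosal and G. Remy, *Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices*, arXiv:2611.15085.

[12] Y. V. Fyodorov and P. Le Doussal, *Exact spectral integrability of a finite-channel random Schrödinger operator: from fermionization of the Dyson–Riccati gas to Kontsevich integral*, arXiv:2610.27154.

[13] E. Kritchevski, B. Valkó and B. Virág, Commun. Math. Phys. **314** (2012) 775.

[14] C. W. J. Beenakker and P. W. Brouwer, Physica E **9** (2001) 463.

[15] A. Grabsch and C. Texier, *Wigner–Smith matrix, exponential functional of the matrix Brownian motion and matrix Dufresne identity*, arXiv:2002.12077.

[16] B. Rider and B. Valkó, *Matrix Dufresne identities*, Int. Math. Res. Not. (2016) 174.

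[17] T. Assiotis and Z. S. Mirsajjadi, *ISDE with logarithmic interaction and characteristic polynomials*, arXiv:2408.00717.

[18] D. Voiculescu, Commun. Math. Phys. **155** (1993) 71.

[19] P.-L. Méliot, *The cut-off phenomenon for Brownian motions on compact symmetric spaces*, Potential Anal. **40** (2014) 427.

[20] F. V. Atkinson, *Discrete and Continuous Boundary Problems*, Academic Press, 1964.
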